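\documentclass[11pt]{article}
\usepackage[top=1in, bottom=1in, left=1.25in, right=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\E}{{\rm E}}
\newcommand{\T}{{\rm T}}

\begin{document}
\title{An Effective-Length Proof of the Performance Theorems for Block-Sparse LMS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In order to simplify the performance analysis of the block-sparse least mean square (BS-LMS) algorithm, this paper gives a short proof of the theorems of Jiang and Gu on its steady-state and transient mean square deviation (MSD) for Markov-Gaussian systems. The proof starts from their statistical assumptions and measures the zero-point attraction in units of the fluctuation of the zero taps. In this variable BS-LMS has the steady-state MSD of an ordinary LMS filter whose length is a ratio of two quadratics. Completing a square gives the least length, and both theorems follow from one estimate of it, with error bounds. The comparison with $l_0$-LMS then takes a few lines and no longer needs an extra condition on the transition probabilities.
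\end{abstract}

\section{Introduction}

Many long impulse responses, such as echo paths, vanish outside a few clusters of taps. The $l_0$-LMS algorithm \cite{Gu} exploits the zeros by attracting each small tap-weight to the origin. The BS-LMS algorithm of Jiang and Gu \cite{JG} exploits the clusters as well, by attracting groups of $P$ tap-weights together.

The main result of \cite{JG} describes optimally tuned BS-LMS for systems drawn from a Markov-Gaussian (M-G) model. Its steady-state part is their Theorem 1 and its transient part is their Theorem 2. Their Corollary 2 concludes that BS-LMS converges faster than $l_0$-LMS at equal steady-state MSD.

We prove all three statements directly from the update rule. The attraction strength $\kappa$ is an inconvenient variable, because the standard deviation $\omega$ of a zero tap depends on it through a square root. We use the ratio $\kappa/\omega$ instead. The steady-state equations are homogeneous in $\kappa$, $\omega$ and the noise amplitude, so the MSD is a rational function of this ratio. The same ratio is the only unknown entry of the matrix that governs the transient. Hence one minimization serves for both theorems, and we never need a formula for $\omega$ in terms of $\kappa$.

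As in \cite{JG}, the theorems concern the moment model defined by the customary assumptions of Section \ref{sec:assumptions}. We do not claim that these assumptions hold exactly for the running filter. Within the model, every approximation comes with a proved error bound.

Section \ref{sec:related} discusses earlier work and Section \ref{sec:algorithm} recalls the algorithm. Section \ref{sec:general} finds the effective length for an arbitrary system, and Section \ref{sec:model} recalls the M-G model. The main results are in Section \ref{sec:main}, followed by an example in Section \ref{sec:example} and a conclusion in Section \ref{sec:conclusion}. All proofs are in the Appendix.

\section{Related Work}
\label{sec:related}

\subsection{Analysis of Sparsity-Constraint LMS}

The second-moment recursion of LMS with Gaussian input is classical \cite{HS,FW}. Shi and Shi \cite{Shi} treated an $l_1$ attractor, and Su, Jin, Gu and Wang \cite{Su} treated $l_0$-LMS. We take from \cite{Su} the classification of the taps, the two-dimensional state, and the linearization used for the transient. Chen et al.\ \cite{Chen} later gave a finer transient model for the $l_1$ attractor. Al-Shabili, Weruaga and Jimaa \cite{AWJ} obtained a compact optimal parameter for normalized $l_0$-LMS from quadratic equations for the negligible and the significant taps.

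\subsection{Analysis of Block-Sparse LMS}

The closest work is \cite{JG}, which supplies the algorithm, the M-G model and the formulas proved here. A log-sum variant is analyzed under the same model in \cite{Zhang}. The only derivation of the theorems of \cite{JG} that we know is the original one. It rests on three lemmas adapted from \cite{Su}, whose derivations are omitted. These express the MSD through four constants $\beta_0,\dots,\beta_3$ and the optimal $\kappa$ through fourth roots. Four expressions in the $\beta_i$ are then approximated separately. For the transient, the optimal $\kappa$ is substituted into the equation for $\omega$, and the solution is expanded in four further quantities. The comparison with $l_0$-LMS uses a truncated sum and a case analysis in $P$. None of these steps is needed below.

\subsection{Ratios and Effective Dimensions}

Minimizing a ratio by subtracting a multiple of the denominator from the numerator is a standard device of fractional programming \cite{Dinkelbach}. Our effective length also has an analogue for the LASSO, whose small-noise error has the least-squares form with an effective dimension in place of the true one \cite{OTH}. We use no result from either work.

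\section{Block-Sparse LMS}
\label{sec:algorithm}

An unknown system ${\bf s}\in\mathbb R^L$ is observed through $d_n={\bf x}_n^\T{\bf s}+v_n$. Split each vector ${\bf u}\in\mathbb R^L$ into $L/P$ consecutive groups ${\bf u}_{[i]}$ of size $P$. Starting from ${\bf w}_0={\bf 0}$, BS-LMS iterates
\begin{equation}\label{eq:update}
{\bf w}_{n+1}={\bf w}_n+\mu e_n{\bf x}_n+\kappa\,{\bf g}({\bf w}_n),\qquad e_n=d_n-{\bf x}_n^\T{\bf w}_n,
\end{equation}
where $\kappa\ge0$ and, for a parameter $\alpha>0$,
\[
{\bf g}({\bf u})_{[i]}=-2\alpha\big(1-\alpha\|{\bf u}_{[i]}\|\big)_+\frac{{\bf u}_{[i]}}{\|{\bf u}_{[i]}\|}.
\]
The right side is read as ${\bf 0}$ when ${\bf u}_{[i]}={\bf 0}$, and unmarked norms are Euclidean. The case $P=1$ is $l_0$-LMS. The misalignment is ${\bf h}_n={\bf w}_n-{\bf s}$ and the MSD is $D_n=\E\|{\bf h}_n\|^2$.

\section{Performance for General Sparse Systems}
\label{sec:general}

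\subsection{Assumptions and Notation}
\label{sec:assumptions}

Call a group, and each of its taps, \emph{zero} if ${\bf s}_{[i]}={\bf 0}$ and \emph{active} otherwise. The analysis in \cite{JG} evaluates moments by the following rules.
\begin{enumerate}
\item\label{a:indep} The input is ${\bf x}_n\sim\mathcal N({\bf 0},\sigma_x^2{\bf I})$, the noise has mean zero and variance $\sigma_v^2>0$, and ${\bf x}_n,v_n,{\bf w}_n$ are independent. The step-size satisfies $0<\mu\sigma_x^2<2/(L+2)$.
\item\label{a:attr} The attraction is taken as ${\bf g}({\bf s})_{[i]}$ on an active group and as $-2\alpha{\bf w}_{[i],n}/\|{\bf w}_{[i],n}\|$ on a zero group.
\item\label{a:gauss} The weights of a zero group are Gaussian. By symmetry their law is $\mathcal N({\bf 0},\omega_n^2{\bf I})$, with the same $\omega_n$ for all zero groups. Moments at $\omega_0=0$ are read as limits.
\item\label{a:lin} For the transient only, $\omega_n=\sqrt{\omega_n^2}$ is replaced by its tangent $(\omega+\omega_n^2/\omega)/2$ at the steady-state value $\omega$.
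\end{enumerate}
Assumptions \ref{a:indep} and \ref{a:gauss} come from (i), (ii) and (iv) of \cite{Su}. Assumption \ref{a:attr} is the joint effect of (iii), (v), (vi) of \cite{Su} and Assumption 7 of \cite{JG}. Assumption \ref{a:lin} is the linearization behind the transient lemma of both papers.

Let $Q$ be the number of active taps, let $Z=L-Q$, and put
\[
G=\|{\bf g}({\bf s})\|^2,\qquad G'={\bf s}^\T{\bf g}({\bf s}).
\]
We abbreviate
\[
a=\mu\sigma_x^2,\qquad \rho=1-a,\qquad \nu=\mu\sigma_v^2,\qquad t=\kappa/a,\qquad \Delta_K=2-(K+2)a=2\rho-aK .
\]
Let $\chi_P$ be the length of a standard Gaussian vector $\bm\xi\in\mathbb R^P$, and set
\[
\theta(P)=\sqrt{\frac\pi2}\,\frac{\E\chi_P}{P}=\frac{\sqrt\pi\,\Gamma(\frac{P+1}2)}{P\,\Gamma(\frac P2)},\qquad
b=\sqrt{\frac8\pi}\,\alpha\theta(P),\qquad
\eta=\frac{4\alpha^2}{Pb^2}=\frac{P}{(\E\chi_P)^2}.
\]
This is the $\theta(P)$ that \cite{JG} writes with factorials. Jensen's inequality and $\chi_P\ge\|\bm\xi\|_1/\sqrt P$ give $1\le\eta\le\pi/2$. Each active group contributes at most $4\alpha^2$ to $G$, so
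\begin{equation}\label{eq:H}
H\triangleq G/b^2\le\eta Q\le\pi Q/2 .
\end{equation}

\subsection{Moment Recursion and Effective Length}

Write $D_n=U_n+\Omega_n$, where $\Omega_n=Z\omega_n^2$ is the contribution of the zero taps. Thus $U_0=\|{\bf s}\|^2$ and $\Omega_0=0$.

\begin{lem}\label{lem:moments}
Under Assumptions \ref{a:indep}--\ref{a:gauss}, with $\varphi=2\rho t(G'+tG)$,
\begin{align}
U_{n+1}&=(1-2a\rho)U_n+aQ(aD_n+\nu)+a(2-a)t^2G-a\varphi\rho^n,\label{eq:U}\\
\Omega_{n+1}&=(1-2a\rho)\Omega_n+aZ(aD_n+\nu)-2a\rho Zbt\,\omega_n+a^2\eta Zb^2t^2.\label{eq:Omega}
\end{align}
Both sequences converge for every $\kappa\ge0$.
\end{lem}
\begin{proof}See Appendix \ref{app:moments}.\end{proof}

Ordinary LMS of length $K$ has steady-state MSD $\nu K/\Delta_K$. The next lemma says that optimally tuned BS-LMS behaves as if its $Z$ zero taps were replaced by a smaller number $R$ of ordinary taps.

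\begin{lem}[effective length]\label{lem:length}
Let $Z>0$, $\gamma=(1+\frac a{2\rho})H$ and $c=\frac{a\eta}{2\rho}$. Let $R\in(0,Z)$ be the positive root of
\begin{equation}\label{eq:R}
R^2=4(\gamma+cR)(Z-R).
\end{equation}
Under Assumptions \ref{a:indep}--\ref{a:gauss}, the minimum over $\kappa$ of the steady-state MSD is
\begin{equation}\label{eq:Dmin}
D_\infty^{\min}=\frac{\nu K}{\Delta_K},\qquad K=Q+R,
\end{equation}
and at the minimum the ratio $z=bt/\omega$ equals $z_*=2Z/R-2$.
\end{lem}
\begin{proof}See Appendix \ref{app:length}.\end{proof}

If $Z=0$, then \eqref{eq:U} shows that $\kappa=0$ is optimal, and we put $R=z_*=0$.

\section{The Markov-Gaussian Model}
\label{sec:model}

In the model $\mathcal M(L,p_1,p_2,\sigma_s^2)$ of \cite{JG}, the indicators of $s_k\ne0$ form a Markov chain started from a zero coefficient. A zero is followed by a zero with probability $p_1\in(0,1)$, and a nonzero by a nonzero with probability $p_2\in(0,1)$. The nonzero values are independent $\mathcal N(0,\sigma_s^2)$ variables. The stationary probability of a nonzero is $\overline S=(1-p_1)/(2-p_1-p_2)$.

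The recursion of Lemma \ref{lem:moments} sees ${\bf s}$ only through the four statistics $Q,G,G',\|{\bf s}\|^2$, each of which is a sum over groups. Let $M$ be the number of nonzero coefficients in a group of the stationary chain. Its law is given by
\[
\E\,x^M=\begin{bmatrix}1-\overline S&\overline S\end{bmatrix}
\begin{bmatrix}p_1&(1-p_1)x\\1-p_2&p_2x\end{bmatrix}^P
\begin{bmatrix}1\\1\end{bmatrix},
\]
and in particular ${\rm P}\{M=0\}=(1-\overline S)p_1^{P-1}$. Given $M=m$, the norm of the group is distributed as $\sigma_s\chi_m$. The stationary means of the statistics are therefore
\begin{equation}\label{eq:means}
\begin{aligned}
\overline Q&=L\big(1-(1-\overline S)p_1^{P-1}\big),\qquad \overline{\|{\bf s}\|^2}=L\overline S\sigma_s^2,\\
\overline G&=\frac LP\sum_{m=1}^P{\rm P}\{M=m\}\,\E\big[4\alpha^2(1-\alpha\sigma_s\chi_m)_+^2\big],\\
\overline{G'}&=-\frac LP\sum_{m=1}^P{\rm P}\{M=m\}\,\E\big[2\alpha\sigma_s\chi_m(1-\alpha\sigma_s\chi_m)_+\big].
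\end{aligned}
\end{equation}
They inherit \eqref{eq:H} and the Cauchy--Schwarz bound $G'^2\le G\|{\bf s}\|^2$. Also $\overline G>0$.

\begin{rmk}
Expanding the expectations gives the incomplete gamma functions of \cite{JG}, with second argument $1/(2\alpha^2\sigma_s^2)$; the argument printed there corresponds to $\sigma_s=1$. For $0<m<P$, that paper uses a geometric approximation to ${\rm P}\{M=m\}$. This preserves \eqref{eq:H}, so Theorem \ref{thm:steady}, the rates in Theorem \ref{thm:transient}, and Corollary \ref{cor:faster} hold with either law. Lemma \ref{lem:average} requires the exact one.
\end{rmk}

\section{Performance for Block-Sparse Systems}
\label{sec:main}

The last two assumptions of \cite{JG} are as follows.
\begin{enumerate}
\setcounter{enumi}{4}
\item The system is drawn from $\mathcal M(L,p_1,p_2,\sigma_s^2)$.
\item\label{a:sparse} It is long and group-sparse, $2\ll\overline Q\ll L$. Precisely,
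\[
\varepsilon\triangleq\sqrt{\overline Q/L}+1/\overline Q
\]
is below a small absolute constant.
\end{enumerate}
The constants in $O(\cdot)$ are absolute. Following \cite{JG}, the average minimum steady-state MSD $\overline{D_\infty^{\min}}$ and the average minimum transient MSD $\overline{D_n^{\min}}$ are the values for the optimal $\kappa$ when the four statistics equal their means \eqref{eq:means}. Section \ref{sec:average} shows that they agree asymptotically with the expectations over ${\bf s}$.

\subsection{Steady State and Choice of the Group Size}

\begin{thm}[Theorem 1 of \cite{JG}]\label{thm:steady}
We have $\overline{D_\infty^{\min}}=(1+O(\varepsilon))\,\Phi(P,\mu)$, where
\begin{equation}\label{eq:Phi}
\Phi(P,\mu)=\frac{\mu\sigma_v^2}{\Delta_{\overline Q}}\left(\overline Q+\frac{\sqrt{2\pi(L-\overline Q)\overline G}}{\alpha\theta(P)\Delta_{\overline Q}}\right).
\end{equation}
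\end{thm}
\begin{proof}See Appendix \ref{app:steady}.\end{proof}

The optimal group size $P_{\rm opt}$ is defined by minimizing \eqref{eq:Phi} over $P$. In case of a tie we take the smallest minimizer.

\subsection{Transient and Comparison with $l_0$-LMS}

\begin{thm}[Theorem 2 of \cite{JG}]\label{thm:transient}
Put
\[
\lambda_1'=1-2\mu\sigma_x^2,\qquad
\lambda_2'=1-2\mu\sigma_x^2\alpha\theta(P)\sqrt{\frac{2(L-\overline Q)}{\pi\overline G}},\qquad
\lambda_3'=1-\mu\sigma_x^2,
\]
and $\varepsilon'=\varepsilon+(1-\lambda_2')$. Then
\begin{equation}\label{eq:closed}
\overline{D_n^{\min}}=c_1\lambda_1^n+c_2\lambda_2^n+c_3\lambda_3^n+\overline{D_\infty^{\min}},
\end{equation}
where
\begin{equation}\label{eq:rates}
\frac{1-\lambda_1}{1-\lambda_1'}=1+O(\varepsilon),\qquad
\frac{1-\lambda_2}{1-\lambda_2'}=1+O(\varepsilon'),\qquad \lambda_3=\lambda_3'.
\end{equation}
The coefficient $c_3$ is given by \eqref{eq:c3}, and $c_1,c_2$ are fixed by the values at $n=0,1$.

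If $\varepsilon'$ is small, using the $\lambda_i'$ in \eqref{eq:closed} and refitting $c_1,c_2$ to the same two values changes the curve by $O(\varepsilon')\big(\overline{\|{\bf s}\|^2}+\overline{D_\infty^{\min}}\big)$, uniformly in $n$.
\end{thm}
\begin{proof}See Appendix \ref{app:transient}.\end{proof}

The square root in $\lambda_2'$ does not depend on $L$, and $\mu\sigma_x^2<2/L$. Thus the extra term in $\varepsilon'$ vanishes for long systems.

\begin{cor}[Corollary 2 of \cite{JG}, strengthened]\label{cor:faster}
Let BS-LMS and $l_0$-LMS use step-sizes $\mu_{\rm B}$ and $\mu_0$ with $\Phi(P_{\rm opt},\mu_{\rm B})=\Phi(1,\mu_0)$, where $P_{\rm opt}$ is computed at either step-size. Then each $\lambda_i'$ is strictly smaller for BS-LMS, unless $P_{\rm opt}=1$ and the two algorithms coincide. In place of Assumption \ref{a:sparse}, it is enough here that $\overline S\le0.1$ and $L\ge30$.
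\end{cor}
\begin{proof}See Appendix \ref{app:faster}.\end{proof}

Jiang and Gu assume in addition that $(1-p_1)/(1-p_2)^2\ge1/(3(1-{\rm e}^{-1}))$, and remark on numerical grounds that this is unnecessary. Corollary \ref{cor:faster} confirms their remark.

\subsection{Ensemble Averages}
\label{sec:average}

The replacement of the statistics by their means is supported in \cite{JG} by simulation. The following supplement justifies it. It is not used in the proofs above.

\begin{lem}\label{lem:average}
Fix $p_1,p_2,\sigma_s,\alpha,P,\nu$ and $aL<2$, and let $L\to\infty$ under Assumption \ref{a:sparse}. Then
\[
\frac{\E_{\bf s}D_\infty^{\min}}{\overline{D_\infty^{\min}}}\to1,\qquad
\sup_n\frac{\big|\E_{\bf s}D_n^{\min}-\overline{D_n^{\min}}\big|}{\overline{D_\infty^{\min}}}\to0 .
\]
\end{lem}
\begin{proof}See Appendix \ref{app:average}.\end{proof}

Fixing $aL$ and $\nu$ amounts to fixing the normalized step-size and the signal-to-noise ratio.

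\section{Numerical Example}
\label{sec:example}

Take $L=800$, $P=1$, $\alpha=1$, $a=0.4/L$, $Q=80$ and $G=81$. These are the rounded mean statistics for $\overline S=0.1$ and $\sigma_s=1$, as in the experiments of \cite{JG}. The table evaluates the formulas; it is not a simulation.
\begin{center}
\begin{tabular}{lccc}
\toprule
&$D_\infty^{\min}/\nu$&$(1-\lambda_1)/a$&$(1-\lambda_2)/a$\\
\midrule
Exact, from \eqref{eq:Dmin} and \eqref{eq:B}&178&1.95&5.5\\
From $\Phi$, $\lambda_1'$ and $\lambda_2'$&199&2&4.8\\
\bottomrule
\end{tabular}
\end{center}
Here $\varepsilon\approx0.33$, and the 800-tap filter has effective length $K\approx326$. Lemma 2 of \cite{JG} gives the same exact value of $D_\infty^{\min}$.

\section{Conclusion}
\label{sec:conclusion}

Under the standard assumptions, optimally tuned BS-LMS is governed by the single equation \eqref{eq:R}. Its root is close to $2\sqrt{HZ}$. The steady-state theorem is this estimate inserted in the effective length $Q+R$, and the transient theorem is the same estimate inserted in $2Z/R-2$.

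\section{Appendix}

\subsection{Proof of Lemma \ref{lem:moments}}
\label{app:moments}

Condition on ${\bf w}_n$ in \eqref{eq:update}, where $e_n=v_n-{\bf x}_n^\T{\bf h}_n$. By the Gaussian fourth-moment formula, $h_{k,n+1}$ has conditional mean $\rho h_{k,n}+\kappa g_k$ and conditional variance $a^2h_{k,n}^2+a(a\|{\bf h}_n\|^2+\nu)$. Since $\rho^2+a^2=1-2a\rho$,
\begin{equation}\label{eq:tap}
\E h_{k,n+1}^2=(1-2a\rho)\E h_{k,n}^2+a(aD_n+\nu)+2\kappa\rho\,\E[h_{k,n}g_k]+\kappa^2\E g_k^2 .
\end{equation}
The mean ${\bf m}_n=\E{\bf h}_n$ obeys ${\bf m}_{n+1}=\rho{\bf m}_n+\kappa{\bf g}({\bf s})$, so
\[
{\bf m}_n=t{\bf g}({\bf s})-\rho^n\big({\bf s}+t{\bf g}({\bf s})\big).
\]
On active taps $g_k=g_k({\bf s})$ is constant, and summing \eqref{eq:tap} gives \eqref{eq:U}. On zero taps, symmetry gives $\E[h_{k,n}g_k]=-2\alpha\omega_n\E\chi_P/P=-b\omega_n$ and $\E g_k^2=4\alpha^2/P=\eta b^2$. Summing gives \eqref{eq:Omega}.

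For convergence, let $\tau_{k,n}$ be the standard deviation of $h_{k,n}$. Put $b_k=b$ on zero taps and $b_k=0$ on active taps. Then \eqref{eq:tap} reads
\[
\tau_{k,n+1}=\Big\|\big(\rho\tau_{k,n}-\kappa b_k,\ a\tau_{k,n},\ a\bm\tau_n,\ \sqrt{f_{k,n}}\big)\Big\|,
\]
where $f_{k,n}=(\eta-1)\kappa^2b_k^2+a^2m_{k,n}^2+a^2\|{\bf m}_n\|^2+a\nu$ is positive and converges. By the triangle inequality, the maps $\bm\tau_n\mapsto\bm\tau_{n+1}$ converge uniformly and have Lipschitz constant at most $q=\sqrt{\rho^2+a^2+La^2}=\sqrt{1-a\Delta_L}<1$. The fixed point $\bm\tau$ of the limit map therefore satisfies $\|\bm\tau_{n+1}-\bm\tau\|\le q\|\bm\tau_n-\bm\tau\|+o(1)$, and $\bm\tau_n\to\bm\tau$. \qed

\subsection{Proof of Lemma \ref{lem:length}}
\label{app:length}

Pass to the limit in \eqref{eq:U} and \eqref{eq:Omega}. As $\nu>0$, we have $\omega>0$. Put $z=bt/\omega$ and $y=(aD_\infty+\nu)/(2\rho)$. After division by $2a\rho$, the two equations become
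\begin{equation}\label{eq:stationary}
D_\infty=Qy+(Z+\gamma z^2)\,\omega^2,\qquad y=(1+z-cz^2)\,\omega^2 .
\end{equation}
Hence $D_\infty=K(z)y$, and the definition of $y$ gives $\Delta_{K(z)}y=\nu$, where
\[
K(z)=Q+\frac{Z+\gamma z^2}{1+z-cz^2}.
\]
Since $y>0$, both $1+z-cz^2$ and $\Delta_{K(z)}$ are positive. So $D_\infty=\nu K(z)/\Delta_{K(z)}$ increases with $K(z)$.

Equation \eqref{eq:R} says that the following quadratic in $z$ has zero discriminant:
\begin{equation}\label{eq:square}
Z+\gamma z^2-R(1+z-cz^2)=(\gamma+cR)z^2-Rz+(Z-R)=(\gamma+cR)(z-z_*)^2 .
\end{equation}
Therefore $K(z)\ge Q+R=K$, with equality only at $z=z_*$.

It remains to see that some $\kappa$ produces $z_*$. We have $\Delta_K>\Delta_L>0$, and $1+z_*-cz_*^2>0$ by \eqref{eq:square}. Thus
\begin{equation}\label{eq:attain}
y=\frac{\nu}{\Delta_K},\qquad D_\infty=Ky,\qquad \omega^2=\frac{y}{1+z_*-cz_*^2},\qquad t=\frac{z_*\omega}{b}
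\end{equation}
define a stationary solution with $\kappa=at>0$. It is the only one for this $\kappa$, because eliminating $D_\infty$ and $y$ from \eqref{eq:stationary} gives
\begin{equation}\label{eq:omega}
\Delta_L\omega^2+\Delta_Q\,bt\,\omega=\nu+(c\Delta_Q+a\gamma)(bt)^2,
\end{equation}
whose left side increases with $\omega>0$. \qed

\subsection{Proof of Theorem \ref{thm:steady}}
\label{app:steady}

Here and in the next two proofs the statistics take their mean values, and we drop the bars. Put $R_0=2\sqrt{HZ}$ and $\zeta=\sqrt{Z/H}=2Z/R_0$. By the definition of $b$,
\begin{equation}\label{eq:short}
\Phi=\frac{\nu}{\Delta_Q}\Big(Q+\frac{2R_0}{\Delta_Q}\Big),\qquad \lambda_2'=1-a\zeta .
\end{equation}
From \eqref{eq:H} and $aL<2$, each of $a$, $1/\zeta$, $\gamma/R_0$ and $R_0/L$ is $O(\varepsilon)$. In particular $2\sqrt{\gamma Z}=(1+O(\varepsilon))R_0$. Equation \eqref{eq:R} gives
\[
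R-2\sqrt{\gamma Z}=\frac{4R\,\big(c(Z-R)-\gamma\big)}{R+2\sqrt{\gamma Z}}\in[-4\gamma,\,4cZ],
\]
and hence
\begin{equation}\label{eq:estimate}
(1-O(\varepsilon))R_0\le R\le(1+O(\varepsilon))R_0+O(aZ).
\end{equation}
Since $aZ<2\le2\varepsilon Q$, it follows that $K=(1+O(\varepsilon))(Q+R_0)=O(\varepsilon L)$. Thus $\Delta_K$ and $\Delta_Q$ are both $2+O(\varepsilon)$. Consequently $\nu K/\Delta_K$ and $\Phi$ are both $(1+O(\varepsilon))\,\nu(Q+R_0)/2$. \qed

\subsection{Proof of Theorem \ref{thm:transient}}
\label{app:transient}

Let ${\bf r}_n=[U_n-U_\infty,\ \Omega_n-\Omega_\infty]^\T$, so that $D_n-D_\infty={\bf 1}^\T{\bf r}_n$. Under Assumption \ref{a:lin}, at the optimal $\kappa$, equations \eqref{eq:U} and \eqref{eq:Omega} become
\begin{equation}\label{eq:B}
{\bf r}_{n+1}=({\bf I}-a{\bf B}){\bf r}_n-a\varphi\rho^n\begin{bmatrix}1\\0\end{bmatrix},\qquad
{\bf B}=\begin{bmatrix}\Delta_Q&-aQ\\-aZ&\rho(2+z_*)-aZ\end{bmatrix}.
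\end{equation}
The matrix ${\bf B}$ is similar to the symmetric matrix with the same diagonal and off-diagonal entries $a\sqrt{QZ}\le2\varepsilon$. Its eigenvalues $u_1,u_2$ are therefore real and lie within $2\varepsilon$ of the respective diagonal entries. Since $R=O(\varepsilon L)$, we have $1/z_*=O(\varepsilon)$, and so
\[
u_1=2+O(\varepsilon),\qquad u_2=(1+O(\varepsilon))z_* .
\]
As $aZ=a\zeta R_0/2$, estimate \eqref{eq:estimate} gives $R_0/R=1+O(\varepsilon')$. Hence
\[
z_*=\zeta R_0/R-2=(1+O(\varepsilon'))\zeta .
\]
The numbers $\lambda_1=1-au_1$, $\lambda_2=1-au_2$ and $\lambda_3=\rho$ are distinct and satisfy \eqref{eq:rates}. The solution of \eqref{eq:B} thus has the form \eqref{eq:closed}. Its particular solution $-\varphi\rho^n({\bf B}-{\bf I})^{-1}[1,0]^\T$ gives
\begin{equation}\label{eq:c3}
c_3=-\varphi\,\frac{\rho(2+z_*)-1}{(u_1-1)(u_2-1)},
\end{equation}
and the values at $n=0,1$ give
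\begin{equation}\label{eq:c12}
c_1+c_2={\bf 1}^\T{\bf r}_0-c_3,\qquad
\frac{u_1}{u_2}c_1+c_2=\frac{{\bf 1}^\T{\bf B}{\bf r}_0+\varphi-c_3}{u_2}.
\end{equation}

For the last assertion, let $W=\|{\bf s}\|^2+D_\infty$. By \eqref{eq:stationary} we have $t^2G\le D_\infty$. Together with $G'^2\le G\|{\bf s}\|^2$, this yields
\begin{equation}\label{eq:W}
|\varphi|\le3W,\qquad\text{and clearly}\qquad \|{\bf r}_0\|_1\le W .
\end{equation}
So $c_3$ and the right sides of \eqref{eq:c12} are $O(W)$. The matrix of \eqref{eq:c12} has a bounded inverse, because $u_1/u_2=O(\varepsilon)$. Hence $c_1,c_2$ are $O(W)$, and they change by $O(\varepsilon'W)$ when $(u_1,u_2)$ is replaced by $(2,\zeta)$ in \eqref{eq:c12}. Finally, $|\lambda^n-\lambda'^n|\le|\lambda-\lambda'|/(1-\max\{\lambda,\lambda'\})$ for $\lambda,\lambda'\in[0,1)$, and this is $O(\varepsilon')$ by \eqref{eq:rates}. \qed

\begin{rmk}
The model solved here is exactly that of \cite{JG}. Multiplying \eqref{eq:omega} by $2a\rho$ gives their equation for $\omega$. In the coordinates $(D_n,\Omega_n)$, the matrix ${\bf I}-a{\bf B}$ is their ${\bf A}$, and \eqref{eq:c3} is their $c_3$.
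\end{rmk}

\subsection{Proof of Corollary \ref{cor:faster}}
\label{app:faster}

Let $P=P_{\rm opt}>1$, so that $\Phi(P,\mu)<\Phi(1,\mu)$ at one of the two step-sizes. Since $\Phi$ is strictly increasing in $\mu$, we get $\mu_{\rm B}>\mu_0$. This settles $\lambda_1'$ and $\lambda_3'$. For $\lambda_2'$ it suffices to show that $\zeta_P>\zeta_1$, where subscripts on $\zeta$, $Q$ and $Z$ indicate the group size.

Put $\Delta=\Delta_{Q_1}$, evaluated at the step-size just chosen. By \eqref{eq:means} we have $Q_P\ge Q_1$, so $0<\Delta_{Q_P}\le\Delta$. Substituting $Q=L-Z$ and $R_0=2Z/\zeta$ in \eqref{eq:short}, we see that $\Phi(P,\mu)<\Phi(1,\mu)$ implies
\[
Z_P\Big(1-\frac4{\zeta_P\Delta}\Big)>Z_1\Big(1-\frac4{\zeta_1\Delta}\Big).
\]
The right side is positive. Indeed, for $\overline S\le0.1$ and $L\ge30$, inequality \eqref{eq:H} and the step-size bound give
\[
\zeta_1\Delta>\sqrt{\frac{2(1-\overline S)}{\pi\overline S}}\cdot\frac{2(1-\overline S)L}{L+2}>4 .
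\]
Since $0<Z_P\le Z_1$, it follows that $\zeta_P>\zeta_1$. \qed

\subsection{Proof of Lemma \ref{lem:average}}
\label{app:average}

The support patterns of successive groups form an irreducible finite Markov chain, and the amplitudes are independent given the patterns. By the law of large numbers, the vector ${\bf X}=(Q,G,G',\|{\bf s}\|^2)/L$ converges in probability to its stationary mean $\overline{\bf X}$, which does not depend on $L$.

Equations \eqref{eq:R}, \eqref{eq:attain} and \eqref{eq:B}--\eqref{eq:c12} express $D_\infty^{\min}/L$, $u_i$ and $c_i/L$ as continuous functions of $(a,{\bf X})$ near $(0,\overline{\bf X})$. At that point $R/L$ and $D_\infty^{\min}/L$ are positive and $1<u_1<u_2$. With the bound on $|\lambda^n-\lambda'^n|$ above, this shows that $\sup_{0\le n\le\infty}|D_n^{\min}-\overline{D_n^{\min}}|/L\to0$ in probability.

It remains to check uniform integrability. For every system, $D_\infty^{\min}\le\nu L/\Delta_L$. Also $z_*=R/(2(\gamma+cR))\le\rho/a$ when $Z>0$, and $z_*=0$ otherwise. So ${\bf I}-a{\bf B}$ has nonnegative entries and column sums at most $1$. By \eqref{eq:B} and \eqref{eq:W}, $\|{\bf r}_n\|_1\le4W$ for all $n$. Since $W/L$ has bounded second moment, the convergence holds in mean. \qed

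\end{document}
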